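# Scored Query Pools: What Polynomial-Time Pure Differential Privacy Can Release from a Query Log

Claude

*Autonomous unpublished manuscript*

## Abstract

Safelog seeks pure differential privacy for query logs by mixing real queries with decoys from a randomly generated query pool. If computation is free and each user holds one query, a query generated with probability $p$ can be released once about $\ln(1/p)/\epsilon$ users hold it. We ask which generators a polynomial-time curator can exploit in this way.

It suffices to have a *scorer*, a randomized estimate of $p$ whose mean never exceeds $p$. Nothing else is needed. With one query per user, every efficient pure mechanism is matched by one fixed algorithm run on a scored pool. The match uses no more decoys and is within $\lceil 8/\epsilon\rceil$ users on every polynomially bounded threshold.

We then study when good scorers exist. Every polynomial-time generator can be fully exploited, on most of its queries and for infinitely many input lengths, if and only if one-way functions do not exist. For classes of generators closed under linear hashing, exploiting every query is equivalent to recovering queries from short random hash codes. Without that closure, and under the SXDH assumption, some pools admit optimal private release but cannot be efficiently compressed.

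## Introduction

A released query log has to name its queries, and the names come from an unbounded vocabulary. Under pure differential privacy, a query that can be released from some log must also be releasable from the empty log. Safelog (Zhang et al. 2016) addresses this with a *query pool*. A program generates plausible queries, and these compete with the real ones for a place in the output.

Safelog's analysis gives every query in the infinite domain the same probability $p_g>0$ of entering the pool. Such a pool has infinite expected size, so a real generator must favor some queries over others. With unlimited computation the repair is simple. If the generator emits $q$ with probability $p(q)$, the right release threshold for $q$ is about $\ln(1/p(q))/\epsilon$. For predictable queries this is far below the $\ell\ln 2/\epsilon$ needed for arbitrary $\ell$-bit strings.

However, a generator is a program, and running it does not tell us $p(q)$. Sampling takes about $1/p(q)$ runs to see $q$ once, and an overestimate of $p(q)$ breaks privacy. This raises the question of this paper: **which query pools can an efficient curator actually use?**

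Our contributions are the following.

1. We give an efficient, exactly $\epsilon$-private algorithm for any pool equipped with a scorer (Theorem 1). With one query per user, this algorithm matches every efficient pure mechanism on polynomially bounded thresholds (Theorem 2).
2. We prove a dichotomy for pools that can only be sampled (Theorem 3). If one-way functions do not exist, every such pool gives the ideal threshold on most queries, for infinitely many input lengths. If they exist, a pool of very low entropy can be essentially useless.
3. For classes of generators closed under hashing, we show that efficient thresholds for *all* queries correspond to the hash lengths from which queries can be efficiently recovered (Theorem 4). The correspondence is tight up to logarithmic terms for one query per user, and up to a further absolute constant factor in general.
4. Under SXDH, we show that for a particular pool private release can be polynomially cheaper than any efficient compression (Theorem 5).

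Theorem 6 extends scorers to releases other than query sets.

## Related Work

Korolova et al. (2009) release queries with $(\epsilon,\delta)$-privacy, and Götz et al. (2012) show the limits of pure privacy for search logs. On a finite domain of size $d$, efficient pure algorithms reach the optimal uniform threshold $O(\ln d/\epsilon)$ by adding uniform decoys (Cormode et al. 2012; Balcer and Vadhan 2019; Kerschbaum, Lee, and Wu 2025). These correspond to the uniform pool. Weighting outputs by a known prior goes back to McSherry and Talwar (2007). Extracting a prior from a pure mechanism run on a fixed input is due to Beimel, Nissim, and Stemmer (2013). We use this idea and also extract an efficient scorer. Replacing a likelihood by a randomized estimate follows pseudo-marginal sampling (Andrieu and Roberts 2009).

Chen, Sridharan, and Steurer (2026) obtain efficient pure algorithms for structured problems by privatizing a linear sketch and decoding it. For query selection, Theorems 4 and 5 show when a strategy of this kind is sufficient and that it can fail. Computational barriers to privacy are known for other tasks (Dwork et al. 2009; Georgiev and Hopkins 2022; Noivirt, Sorrell, and Tsfadia 2026). We know of no earlier characterization of efficiently achievable release thresholds.

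Several of our tools come from complexity theory. Estimating probabilities by inverting hashed samplers is due to Impagliazzo and Levin (1990), and the one-sided check is that of Goldwasser and Sipser (1986). Related consequences of the absence of one-way functions are known for Kolmogorov complexity (Ilango, Ren, and Santhanam 2022), coding (Hirahara, Lu, and Nanashima 2024) and replicability (Bun et al. 2023). Our decoder adapts a search-to-decision argument of Impagliazzo and Naor (1996). Hirahara (2021) similarly turns distinguishers into short descriptions.

Trevisan, Vadhan, and Zuckerman (2005) study compression of samplable sources. Wee (2004) and Hsiao, Lu, and Reyzin (2007) separate compressibility from pseudoentropy. Theorem 5 follows the latter's zero-knowledge strategy, using the proofs of Groth and Sahai (2008).

## Background & Preliminaries

A query log $Q$ is a finite collection of users, each holding a set of at most $q_f$ queries. We write $M(q,Q)$ for the number of users holding $q$, and $q^c$ for the log of $c$ users who hold only $q$. Two logs are neighbors if they differ by adding or removing one user.

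A mechanism $A$ outputs a finite set of queries. It is *$\epsilon$-private* if $\Pr[A(Q)\in E]\le e^\epsilon\Pr[A(Q')\in E]$ for all neighbors $Q,Q'$ and all events $E$. We study the selection of this set. Noisy counts, clicks and transitions can be attached afterwards by composition, as in Korolova et al. (2009). We omit Safelog's preliminary frequency filter.

We fix constants $\epsilon>0$ and $q_f\ge1$ such that $\lambda=e^{\epsilon/q_f}$ is rational. In statements about running time, algorithms receive a public parameter of length $n\ge2$, which is $1^n$ unless we say otherwise. Queries then have $\ell\le\mathrm{poly}(n)$ bits. *Efficient* means using fair coins and expected time polynomial in $n$ and the input size. Privacy is always exact and holds for all logs against unbounded adversaries. It covers the output but not the running time.

**Definition.** The *threshold* $K_A(q)$ is the least $c\ge0$ such that $\Pr[q\in A(Q)]\ge2/3$ for every $Q$ with $M(q,Q)\ge c$. It is $\infty$ if there is no such $c$. The *decoy load* is $F_A=\mathbb E|A(\emptyset)|$.

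The benchmark is the standard packing bound (Hardt and Talwar 2010).

**Lemma 1.** *If $A$ is $\epsilon$-private, then*
$$\Pr[q\in A(q^c)]\le e^{\epsilon c}\Pr[q\in A(\emptyset)]\qquad\text{and}\qquad\sum_q e^{-\epsilon K_A(q)}\le\tfrac32F_A.$$
*Hence, for any distribution $p$ and any $z$, the $p$-probability that $\epsilon K_A(q)\le\ln(1/p(q))-z$ is at most $\frac32F_Ae^{-z}$.*

*Proof.* Apply privacy $c$ times for the first inequality. Put $c=K_A(q)$ and sum over $q$ for the second. On the last event, $p(q)\le e^{-z}e^{-\epsilon K_A(q)}$. ∎

In particular, no mechanism with finite decoy load can use one threshold for an infinite vocabulary.

**Definition.** A *scored pool* is a pair of randomized algorithms $(G,W)$. The generator $G$ outputs a query or $\bot$, and $p(q)=\Pr[G=q]$. The scorer $W$ maps a query to a rational in $[0,1]$ and satisfies
$$\mathbb E\,W(q)\le p(q)\quad\text{for every }q. \tag{1}$$
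The *value* $w(q)$ is the largest $w$ with $\Pr[W(q)\ge w]\ge3/4$. The pool is efficient if $G$ and $W$ are efficient and the scores have polynomial length.

We use two standard facts, with security against uniform probabilistic polynomial-time (PPT) algorithms.

* **Inversion** (Yao 1982; Goldreich 2001, Chapter 2). Suppose one-way functions do not exist. Let $\phi_n$ be a polynomial-time function family on $\mathrm{poly}(n)$ bits, and let $t$ be a polynomial. Then some PPT algorithm, for infinitely many $n$, finds a preimage of $\phi_n(x)$ with probability at least $1-1/t(n)$ for uniform $x$.
* **Pseudorandomness** (Håstad et al. 1999). Suppose one-way functions exist. For every polynomial $\ell(n)>n$, there is a polynomial-time map from $n$ bits to $\ell$ bits whose output no PPT algorithm distinguishes from uniform with non-negligible advantage.

## The Query Release Algorithm

**Algorithm 1: Release with a scored pool**

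> **Input.** A log $Q$, a scored pool $(G,W)$, and a rational rate $\mu>0$.
>
> 1. Draw $N\sim\mathrm{Poisson}(\mu)$. Let $Q_p$ be the set of queries produced by $N$ independent runs of $G$.
> 2. Independently for each distinct query $q$ in $Q$, compute $v=\min\{1,\mu W(q)\}$ and $x=v(\lambda^{M(q,Q)}-1)$. Keep $q$ with probability $x/(1+x)$.
> 3. **Output** the union of $Q_p$ and the kept queries, in sorted order.

Step 1 gives each query a small chance of appearing even when nobody holds it. Step 2 multiplies that chance by roughly $\lambda$ for each user who does. The algorithm never computes $p(q)$. An individual score may be far too large, since privacy uses only the average in (1).

All sampling is exact. For Poisson$(1/2)$, draw $j\ge0$ with probability $2^{-j-1}$, accept it with probability $1/j!$, and repeat until acceptance. Sums and thinning give any rational rate.

## Query Pool Generation

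The uniform pool has the scorer $W=2^{-\ell}$. Consider next a pool in the style of Safelog's, which concatenates independent draws from a weighted list of n-grams. Dynamic programming over the split points of $q$ computes $p(q)$ exactly, so we can take $W=p$.

Condition (1) also covers generators whose probabilities are intractable. Suppose $G$ draws a hidden variable $z$, such as a topic, and the joint probability $p(q,z)$ is computable. Take any proposal distribution $\rho(z\mid q)$ that we can sample and evaluate. Then
$$W(q)=\min\{1,\ p(q,z)/\rho(z\mid q)\},\qquad z\sim\rho(\cdot\mid q),$$
satisfies (1). A poor proposal raises thresholds but cannot harm privacy.

## Proof of Differential Privacy

**Theorem 1.** *For any scored pool on a countable vocabulary, Algorithm 1 is $\epsilon$-private. On every log, the expected number of released queries that nobody holds is at most $\mu\Pr[G\ne\bot]$. Moreover,*
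$$K(q)\le\left\lceil\frac{q_f}{\epsilon}\ln\frac{9}{\min\{1,\mu w(q)\}}\right\rceil. \tag{2}$$
*The algorithm is efficient if the pool is efficient and $\mu$ has polynomial magnitude and length.*

*Proof.* By Poisson splitting, the events $q\in Q_p$ are independent, with probabilities $d_q=1-e^{-\mu p(q)}$. So the output is a product distribution, and the coordinate of $q$ depends only on $M(q,Q)$.

Fix $q$, write $d=d_q$, and put
$$x_c=v(\lambda^c-1),\qquad r_c=\mathbb E\frac{x_c}{1+x_c},\qquad \pi_c=d+(1-d)r_c.$$
Then $\pi_c$ is the release probability at count $c$, and it is nondecreasing in $c$. Note that $x_{c+1}=\lambda x_c+(\lambda-1)v$.

i) *Non-release.* Since $v\le1$, we have $1+x_{c+1}\le\lambda(1+x_c)$. Take reciprocals and then expectations to get $1-r_c\le\lambda(1-r_{c+1})$. Hence $1-\pi_c\le\lambda(1-\pi_{c+1})$.

ii) *Release.* Since $x_{c+1}\ge x_c\ge0$,
$$\frac{x_{c+1}}{1+x_{c+1}}\le\lambda\frac{x_c}{1+x_c}+(\lambda-1)v.$$
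By (1), $r_{c+1}\le\lambda r_c+(\lambda-1)\mu p(q)$. The inequality $y\le e^y-1$ gives $(1-d)\mu p(q)\le d$. Therefore
$$\pi_{c+1}\le d+\lambda(1-d)r_c+(\lambda-1)d=\lambda\pi_c.$$

One user changes at most $q_f$ counts, each by one. So output probabilities change by a factor of at most $\lambda^{q_f}=e^\epsilon$.

Queries that nobody holds come only from $Q_p$, which gives the decoy bound. Finally, $v\ge\min\{1,\mu w(q)\}$ with probability at least $3/4$. On this event $x\ge8$ whenever the count reaches the right side of (2). The query is then kept with overall probability at least $\frac34\cdot\frac89=\frac23$. ∎

## Completeness of Scored Pools

We now show that no other technique can do appreciably better.

**Theorem 2.** *Let $q_f=1$, let $A$ be any efficient $\epsilon$-private mechanism, and let $B(n)$ be a polynomial. There are an efficient scored pool and a polynomial rate $\mu$ for which Algorithm 1 has decoy load at most $F_A$ and*
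$$K(q)\le K_A(q)+\lceil8/\epsilon\rceil\quad\text{for every }q\text{ with }K_A(q)\le B(n).$$

The proof treats $A$ as a family of one-sided tests, one for each possible order of magnitude of $p(q)$. The following lemma combines such tests without paying for their number.

**Lemma 2.** *Let $T_0,\dots,T_J$ be randomized tests with acceptance probabilities $a_j\le2^j\nu$, where $\nu\ge0$ is unknown. Run each test 32 times. Let $V=2^{-j}/100$ for the least $j$ that accepts at least twice, and let $V=0$ if there is none. Then $\mathbb EV\le\nu$. If $a_j\ge1/8$ for some $j$, then $V\ge2^{-j}/100$ with probability at least $3/4$.*

*Proof.* Test $j$ accepts at least twice with probability at most $\binom{32}{2}a_j^2\le(2^j\zeta)^2$, where $\zeta=23\nu$. Splitting the sum according to whether $2^j\zeta\le1$,
$$100\,\mathbb EV\le\sum_j2^{-j}\min\{1,(2^j\zeta)^2\}\le2\zeta+2\zeta=92\nu.$$
If $a_j\ge1/8$, the chance of fewer than two acceptances is at most $(7/8)^{32}+4(7/8)^{31}<1/4$. ∎

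### Proof of Theorem 2

Let $c_j$ be the largest integer with $\lambda^{c_j}\le2^j$, and let $J=\lceil B\log_2\lambda\rceil$. By efficiency, there is a polynomially bounded integer $L$ with $\mathbb E|A(q^c)|\le L/6$ for all $q$ and all $c\le c_J$.

Let $A'$ run $A$ and replace any output of size above $L$ by the empty set. Then $A'$ is $\epsilon$-private. By Markov's inequality, $\Pr[q\in A'(q^c)]\ge1/2$ whenever $K_A(q)\le c\le c_J$.

*The generator.* Run $A'(\emptyset)$ and pick $i\in\{1,\dots,L\}$ uniformly. Output the $i$-th query, or $\bot$ if there is none. Then $p(q)=\nu(q)/L$, where $\nu(q)=\Pr[q\in A'(\emptyset)]$. With $\mu=L$, the decoy load is at most $\sum_q\nu(q)\le F_A$.

*The scorer.* Let $T_j$ accept if $q\in A'(q^{c_j})$. By Lemma 1, it accepts with probability at most $2^j\nu(q)$. Take $V$ from Lemma 2 and set $W=V/L$. This satisfies (1).

If $K_A(q)\le B$, the test with $j=\lceil K_A(q)\log_2\lambda\rceil$ accepts with probability at least $1/2$. Hence $\mu w(q)\ge\lambda^{-K_A(q)}/200$. Now (2) gives the claim, because $\ln1800<8$. ∎

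## Privacy-Efficiency Trade-off

It remains to ask when good scorers exist. We first need a packing bound that accounts for users with several queries.

For a mechanism $A$ on $k$-bit queries, the *probe* of a string $y$ at count $c$ works as follows. Draw uniform strings $y_2,\dots,y_{q_f}$. Form a log of $c$ users who each hold $\{y,y_2,\dots,y_{q_f}\}$, and accept if $A$ releases $y$. Write $\theta(y,c)$ for the acceptance probability. By definition, $\theta(y,c)\ge2/3$ when $c\ge K_A(y)$.

Let $\eta<1$ be the reciprocal of an integer. Put $\kappa=1$ if $q_f=1$, and $\kappa=\eta$ otherwise.

**Lemma 3.** *If $A$ is efficient and $\epsilon$-private, there is an integer constant $a$ such that, for uniform $y$, we have $\mathbb E_y\theta(y,c)\le3\eta$ whenever*
$$0\le\epsilon c\le\kappa q_f(k\ln2-a\ln n). \tag{3}$$

*Proof.* The logs involved have polynomial size, so some polynomial $L\ge1$ satisfies $\mathbb E|A(Q)|\le\eta L$ on all of them. Choose $a$ with $n^a\ge L(2/\eta)^{1/\eta}$. If $q_f=1$, Lemma 1 gives $\mathbb E_y\theta\le e^{\epsilon c}2^{-k}\eta L\le\eta$.

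Otherwise put $y_1=y$. Let $E$ be the event that the output has size at most $L$ and contains $y_i$ for at least $\eta q_f$ indices $i$. On the empty log the output is independent of the $y_i$. Also $L2^{-k}\le1$ by (3). So on the empty log $E$ has probability at most $2^{q_f}(L2^{-k})^{\eta q_f}$.

Apply group privacy for each fixed choice of the $y_i$, and then average. On the probe's log,
$$\Pr[E]\le e^{\epsilon c}\,2^{q_f}(L2^{-k})^{\eta q_f}\le2^{q_f}(Ln^{-a})^{\eta q_f}\le\eta.$$
The output exceeds size $L$ with probability at most $\eta$. So the expected fraction of indices released is at most $3\eta$. By symmetry, this fraction equals $\mathbb E_y\theta(y,c)$. ∎

### Pools That Can Only Be Sampled

**Theorem 3.**

*(a) Suppose one-way functions do not exist. For every polynomial-time generator $G$ and polynomial $t$, there is an efficient $\epsilon$-private mechanism with decoy load at most 1 such that, for infinitely many $n$,*
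$$\Pr_{q\sim p}\left[K(q)\le\left\lceil\frac{q_f}{\epsilon}\ln\frac{1800}{p(q)}\right\rceil\right]\ge1-\frac1{t(n)}.$$

*(b) Suppose one-way functions exist. For every polynomial $\ell(n)>n$, there is a polynomial-time generator with $p(q)\ge2^{-n}$ on its range and the following property. For every efficient $\epsilon$-private $A$ and every $\eta$ as above, there is a constant $a$ such that, for all large $n$,*
$$\Pr_{q\sim p}\left[K_A(q)>\frac{\kappa q_f}{\epsilon}(\ell\ln2-a\ln n)\right]\ge1-7\eta.$$

Taking $\ell=n^2$ shows that the conclusion of (a) holds *if and only if* one-way functions do not exist. For $q_f=1$ both parts are tight. Part (a) meets Lemma 1 up to $O(1/\epsilon)$. In part (b), the generator saves only $O(\log n/\epsilon)$ users over the uniform pool.

*Proof.* (a) Let $G$ use $m$ random bits. For a seed $r$, an index $j\in\{0,\dots,m\}$ and an affine map $h:\mathbb F_2^m\to\mathbb F_2^m$, let $h_j(r)$ be the first $j$ bits of $h(r)$. Define
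$$\phi_n(r,j,h)=(G(r),j,h,h_j(r)).$$
Encode $j$ by bits so that each value has probability at least $1/(2m+2)$. Let $I$ be an inverter whose failure probability is at most $1/(4(m+1)t)$ for infinitely many $n$.

For $s\in\{0,\dots,m\}$ define a test $T_s(q)$. Put $j=m-s$, and draw $h$ and $y\in\{0,1\}^j$ uniformly. Run $I(q,j,h,y)$, and accept if it returns $r$ with $G(r)=q$ and $h_j(r)=y$.

Let $S_q=G^{-1}(q)$. Whatever $I$ does, acceptance requires $y\in h_j(S_q)$. This has probability at most $|S_q|2^{-j}=2^sp(q)$. So Lemma 2 gives a valid scorer for *every* $n$ and $q$, and privacy does not depend on the success of $I$.

Now fix an $n$ at which $I$ succeeds, and let $j(q)=\lfloor\log_2|S_q|\rfloor$. Consider the failure probability of $I$ conditioned on $G(r)=q$ and $j=j(q)$. Its average over $q\sim p$ is at most $1/(2t)$. So it is at most $1/2$ outside a set of queries of mass $1/t$.

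Fix a query $q$ outside that set and put $j=j(q)$. Let $R(h,y)=2^j\Pr_{r\in S_q}[h_j(r)=y]$ be the density of $(h,h_j(r))$ relative to the uniform distribution. By pairwise independence,
$$\mathbb ER^2\le2^j\left(1/|S_q|+2^{-j}\right)\le2.$$
Let $\sigma(h,y)$ be the success probability of $I$ on $(q,j,h,y)$. By Cauchy–Schwarz,
$$\tfrac12\le\mathbb E[R\sigma]\le\sqrt{2\,\mathbb E\sigma^2}\le\sqrt{2\,\mathbb E\sigma}.$$
So $T_{m-j}(q)$ accepts with probability at least $1/8$. Since $2^{j-m}\ge p(q)/2$, Lemma 2 gives
$$w(q)\ge p(q)/200. \tag{4}$$
Apply Theorem 1 with $\mu=1$.

(b) Let $G$ be a pseudorandom generator from $n$ bits to $\ell$ bits. Let $c$ be the largest integer satisfying (3) with $k=\ell$. If there is none, the claim is trivial.

Run the probe at count $c$, and reject if it exceeds six times its expected-time bound. This PPT test accepts a uniform string with probability at most $3\eta$. It accepts each $q$ with $K_A(q)\le c$ with probability at least $1/2$. Hence $\Pr_{q\sim p}[K_A(q)\le c]\le6\eta+o(1)$. ∎

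### Guarantees for Every Query

Theorem 3 concerns typical queries. A curator may instead want a guarantee for every query in the pool. Zhang et al. (2016) present their pool as an alternative to publishing hash codes. We show that using pools in this stronger sense amounts to reversing hash codes.

Here the public parameter is a circuit $G$ of size $n$, counting inputs and outputs, with output distribution $p_G$ on $\mathbb F_2^\ell$. Let $s_G(q)=\lceil\log_2(1/p_G(q))\rceil$. A class $\mathcal C$ of circuits is *closed under hashing* if, for every $G\in\mathcal C$ and every binary matrix $Z$ with $\ell$ columns, it contains the circuit $ZG:r\mapsto Z\,G(r)$.

Let $f$ be nonnegative and nondecreasing. The following two conditions range over all $G\in\mathcal C$ and all $q$ in the range of $G$.

* $\mathcal C$ is *releasable at rate $f$* if one efficient mechanism, given $G$, is $\epsilon$-private and has
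$$\epsilon K(q)\le q_f\big(f(s_G(q))+O(\log n)\big)\ln2.$$
* $\mathcal C$ is *decodable at rate $f$* if there are a PPT algorithm $D$ and a constant $a'\ge1$ such that
$$\Pr[D(G,Z,Zq)=q]\ge2/3$$
for uniform $Z\in\mathbb F_2^{k\times\ell}$, whenever $k\ge f(s_G(q))+a'\log_2n$.

**Theorem 4.** *Every class that is decodable at rate $f$ is releasable at rate $f$. Conversely, let $\mathcal C$ be closed under hashing and releasable at rate $f$. Then $\mathcal C$ is decodable at rate $f$ if $q_f=1$, and at rate $1800f$ for any $q_f$.*

*Proof.* If $k\ge\ell+2$, then $Z$ is injective with probability at least $3/4$. We always decode this case by linear algebra.

1) *From decoding to release.* Define a new generator. It draws $k\in\{1,\dots,\ell+2\}$, a matrix $Z$ and a string $y\in\mathbb F_2^k$ uniformly, and outputs $D(G,Z,y)$.

To score $q$, test twice for each $k$, with fresh randomness, whether $D(G,Z,Zq)=q$. Let $X_k$ be the number of successes, and output
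$$W(q)=\sum_k\frac{2^{-k}X_k}{2(\ell+2)}.$$
The new generator draws $y=Zq$ with probability $2^{-k}$, so (1) holds.

For $k=\min\{\ell+2,\lceil f(s_G(q))+a'\log_2n\rceil\}$, we have $X_k\ge1$ with probability at least $8/9$. Hence $w(q)\ge2^{-k}/(2\ell+4)$. Apply Theorem 1 with $\mu=1$.

2) *From release to decoding.* Let $k\le\ell+1$, so that every $ZG$ has size $n^{O(1)}$. Take $\eta=1/1800$. Let $\theta(Z,y)$ be the acceptance probability of the probe for the mechanism with parameter $ZG$, at the largest count allowed by (3).

We have $s_{ZG}(Zq)\le s_G(q)$. Suppose $k\ge f(s_G(q))/\kappa+a'\log_2n$ for a large enough constant $a'$. Then the probe's count is at least the threshold of $Zq$. With Lemma 3 and Markov's inequality, we obtain for **every** $Z$
$$\theta(Z,Zq)\ge\tfrac23\qquad\text{and}\qquad\Pr_y\left[\theta(Z,y)>\tfrac13\right]\le\tfrac1{200}. \tag{5}$$

Given $Z$ and $y=Zq$, we guess the parity $\langle v,q\rangle$ of a vector $v\in\mathbb F_2^\ell$ as follows. Draw $u\in\mathbb F_2^k$ uniformly and put $Z'=Z+uv^{\mathsf T}$, so that
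$$y=Z'q+\langle v,q\rangle u.$$
Use a constant number of probes to estimate $\theta(Z',y)$, with error below $1/6$ except with probability $1/200$. Guess 0 if the estimate exceeds $1/2$, and 1 otherwise.

If $\langle v,q\rangle=0$, then $y=Z'q$ and the first part of (5) applies. If $\langle v,q\rangle=1$, then $(Z',u)$ is uniform over the choice of $Z$ and $u$. So $(Z',y)$ is uniform, and the second part applies. In both cases the guess is wrong with probability at most $1/100$.

By Markov's inequality, for at least $9/10$ of the matrices $Z$, the guess errs with probability at most $1/10$ on a uniform $v$. For such $Z$, the sum of the guesses at $v$ and $v+e_i$ equals the bit $q_i$ with probability at least $4/5$. Majorities of $O(\log(2\ell))$ repetitions recover all bits with probability at least $9/10$.

The decoder therefore succeeds with probability at least $0.8$. Stopping it at ten times its expected-time bound loses at most $0.1$. ∎

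Combining the two directions shows that, for such classes, even the factor $q_f$ in (2) is unavoidable up to an absolute constant and logarithmic terms.

### Release without Compression

Theorem 4 suggests that an efficient pure mechanism must implicitly compress its queries. For a particular pool this is false under a standard assumption.

The SXDH assumption concerns efficiently generated groups $\mathbb G_1,\mathbb G_2$ of $n$-bit prime order $P$. They have an efficient nondegenerate pairing and unique, efficiently recognizable encodings. The assumption is that the decisional Diffie–Hellman (DDH) problem is hard in both groups. We write $[x]_i$ for $x$ times the generator of $\mathbb G_i$, applied entrywise to vectors.

**Theorem 5.** *Assume SXDH, and let $t(n)\ge2$ be a polynomial. There is a PPT distribution over public keys, each defining a generator circuit with $P^2$ nearly equiprobable outputs, such that:*

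*(a) For every such key, one efficient $\epsilon$-private mechanism has decoy load at most 1 and $K(q)\le\lceil(q_f/\epsilon)\ln(36P^2)\rceil$ on the generator's whole range.*

*(b) No PPT encoder and decoder, given a random key and shared random bits, can represent a generated query in $(t-1)\log_2P$ bits and recover it with non-negligible probability.*

*Proof.* Draw $a\in\mathbb Z_P^t$ and $\sigma,\tau\in\mathbb Z_P$ uniformly. Put $v=(1,\sigma)$ and $u=(\tau,\sigma\tau+1)$, which are linearly independent. The key is $([a]_1,[u]_2,[v]_2)$.

The generator obtains $x,r\in\mathbb Z_P$ by reducing two uniform $2n$-bit integers modulo $P$. It outputs
$$q=\big([xu+rv]_2,\ [xa]_1,\ [ra]_1\big).$$
Distinct pairs $(x,r)$ give distinct queries, each with probability between $1/(4P^2)$ and $4/P^2$.

(a) Given a candidate $([z]_2,[y]_1,[y']_1)$, use the pairing to check that
$$a_iz=y_iu+y_i'v\quad\text{for all }i.$$
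We can write $z=xu+rv$ uniquely. By independence of $u$ and $v$, the check passes exactly when $y=xa$ and $y'=ra$, that is, on the generator's range. Score $1/(4P^2)$ if it passes and $0$ otherwise. Apply Theorem 1 with $\mu=1$.

(b) We modify the experiment three times. Correct decoding is efficiently testable, so each modification changes the success probability negligibly.

First, make $x$ and $r$ exactly uniform. This is a negligible statistical change.

Second, replace $\sigma\tau+1$ by $\sigma\tau$. By DDH in $\mathbb G_2$, both are indistinguishable from a uniform element given $[\sigma]_2$ and $[\tau]_2$. Now $u=\tau v$, and $\rho=x\tau+r$ is uniform and independent of $x$. The query becomes
$$\big([\rho v]_2,\ [y]_1,\ [\rho a-\tau y]_1\big),\qquad y=xa.$$

Third, replace $y$ by a uniform vector. The reduction can choose $\sigma,\tau,\rho$ itself, so this is justified by DDH in $\mathbb G_1$ and a hybrid over the $t$ coordinates.

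In the final experiment, each query has probability at most $P^{-t}$ given the key. For fixed coins, the decoder has at most $2P^{t-1}$ possible outputs. Its success probability is at most $2/P$. ∎

With $t=n$, release needs $O(q_fn/\epsilon)$ users, while every efficient code needs about $n^2$ bits. In particular, closure under hashing cannot be dropped from Theorem 4.

## Exploring Other Releases

Scorers are useful beyond query selection. An $(\epsilon,\delta)$-private algorithm can be made pure by mixing in uniform outputs when $\delta$ is below about the reciprocal of the size of its output space (Balcer and Vadhan 2019; see also Lin et al. 2025). Chen, Sridharan, and Steurer (2026) use a related mixture with a dominating reference distribution. A scored pool replaces the size of the output space by the reciprocal of the score of the actual output.

**Theorem 6.** *Let $A$ be $(\epsilon,\delta)$-differentially private with countable range, and let $(G,W)$ be a scored pool on that range. Let $w_0\in(0,1]$ and $\gamma\in(0,1/3)$ be rational, and put $R=\lceil\log_4(1/\gamma)\rceil$. Suppose*
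$$\delta\le(e^\epsilon-1)\gamma w_0/R.$$
*Then an $\epsilon$-private algorithm, using at most one call to $A$ or $G$ and $R$ calls to $W$, returns $A(Q)$ except with probability $3\gamma+\Pr[w(A(Q))<w_0]$.*

*Proof.* With probability $\gamma$ output a sample of $G$, and with probability $\gamma$ output $\bot$. Otherwise compute $y=A(Q)$ and $R$ independent scores $W_i$ of $y$. Output $y$ with probability $\min\{1,\sum_iW_i/w_0\}$, and $\bot$ otherwise.

By (1), $y$ passes this filter with probability $\alpha(y)\le Rp(y)/w_0$. For neighbors $Q,Q'$,
$$\alpha(y)\Pr[A(Q)=y]\le e^\epsilon\alpha(y)\Pr[A(Q')=y]+(e^\epsilon-1)\gamma p(y).$$
The last term is absorbed by the mass $\gamma p(y)$ that $G$ contributes on both logs. Rejection is a post-processing of $A$, and its additive term $\delta\le(e^\epsilon-1)\gamma$ is absorbed in the same way by the mass on $\bot$.

If $w(y)\ge w_0$, some score reaches $w_0$ except with probability $4^{-R}\le\gamma$. ∎

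For example, suppose one-way functions do not exist, $A$ runs in polynomial time, and logs come from a public polynomial-time sampler. Let $G$ run $A$ on a sampled log. By (4), for infinitely many $n$ we can take $w_0=2^{-s}/200$, where $2^{-s}$ bounds the probability of typical outputs from below. The required $\delta$ then depends on $s$, however long the outputs are.

## Conclusions

Safelog specifies its pool by a program that generates queries. We have shown that an efficient curator also needs a one-sided estimate of that program's probabilities. With one query per user, these two ingredients capture every efficient pure mechanism on polynomially bounded thresholds. Whether the estimate always exists is equivalent, on average, to inverting all candidate one-way functions. For every query, and for classes closed under hashing, it is equivalent to reversing random linear hashes.

Two questions remain open. We do not know whether Theorem 2 extends to users with many queries without the closure assumption of Theorem 4. We also do not know whether a general mechanism that achieves a constant multiple of the ideal threshold on every query can be improved to achieve the ideal one.
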